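\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{tcolorbox}
\usepackage{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{algo}{Algorithm}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}
\newtheorem{exm}{Example}[section]
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}
\def\la{\langle}
\def\ra{\rangle}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\G{\mathcal{G}}
\def\F{\mathcal{F}}

\title{Optimal Nests for Discrete Choice Bandits\\ with Nonnegative Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With nonnegative stochastic rewards, the discrete choice bandit algorithms of Melo and Müller eventually play a single arm, and it may be the wrong one. We ask which nest structure makes this least likely, and answer in two steps. First, we show that a generalized nested logit algorithm with learning rate $1/\eta$ fails with probability $(\kappa+o(1))/\ln\eta$ for generic mean rewards, and we compute $\kappa$. The formula shows that nested logit is never worse than Exp3 to first order, however the arms are assigned to nests. Second, we solve the worst-case design problem. With $n$ arms, the infimum of the worst-case constant is $(n-1)/2$ for multinomial logit, $\lceil2\sqrt n\rceil/2-1$ for nested logit, and $1/2$ for overlapping nests. No differentially consistent GEV model does better than $1/2$.
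\end{abstract}

\section{Introduction}
In this paper we determine how the nests of a discrete choice model affect the probability that the associated bandit algorithm abandons the best arm. \citet{mm23} sample arms from the choice probabilities of a generalized extreme value (GEV) model, evaluated at importance-weighted cumulative rewards divided by a scale $\eta$. The multinomial logit model gives the Exp3 algorithm of \citet{auer} without forced exploration, and we call this version Exp3 as they do. For nonpositive rewards they obtain regret bounds of order $\sqrt T$ within the framework of \citet{alt}. Their bound for nested logit is never better than the one for Exp3. For nonnegative stochastic rewards, which their theory does not cover, they suggest on the basis of simulations that nests are beneficial. The later version \citep{mm25} treats stochastic rewards by a different update rule. This leaves a design question: \emph{which nests should a learner use who knows nothing about the arms?}\\[1em]
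The first part of the paper computes the distribution of the arm $I$ on which the algorithm settles, to first order as $\eta\to\infty$, for the generalized nested logit models of \citet{wen}. If the mean rewards are $\pi_1>\dots>\pi_n>0$, the special case of Exp3 reads
\begin{equation}\label{eq:exp3}
\P(I=i)=(1+o(1))\,\frac{\pi_i}{2\pi_1\ln\eta},\qquad i=2,\dots,n.
\end{equation}
Exp3 coincides with the on-policy natural policy gradient method without baseline. The closest earlier results are \citet[Proposition 1]{chung} and \citet[Theorem 3]{mei21}, who show for deterministic rewards that this method fails with positive probability; see also \citet{mei22}, and \citet{lpt} for a related learning scheme. Their lower bounds concern runs in which the best arm is never drawn, and are exponentially small in $\eta$. The failures counted in \eqref{eq:exp3} arise differently. The algorithm first finds the best arm, and then loses it through one late draw of an almost forgotten arm with a huge importance weight. This resembles the single big jump principle for heavy-tailed sums \citep{fkz}.\\[1em]
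The second part compares the models. Under Exp3 every suboptimal arm can displace the best arm in this way. Under nested logit with small nest parameters, essentially only the other arms in its nest and the best arms of the other nests can do so. Under a model with $n$ overlapping nests, essentially only the runner-up can, and we prove that this is optimal. Earlier gains from nesting \citep{martin,eldowa} rest on similar rewards within nests and on richer feedback. We need neither.

The model and the environment are fixed throughout, and the results are asymptotic in $\ln\eta$. They also show that the best-tuned regret of these nested logit algorithms is of order $T/\ln T$. Nests therefore do not replace the usual remedies, such as subtracting $1$ from all rewards.\\[1em]
{\bfseries Notation} Vectors are written as $z=(z^{(1)},\dots,z^{(n)})^T$ with $n\ge2$. The $i$-th coordinate vector is $e_i$, and $e^z$ is taken componentwise. The deficit of alternative $i$ is
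\[
\gamma_i(z)=\max_j z^{(j)}-z^{(i)}.
\]
Unless stated otherwise, limits refer to $\eta\to\infty$. Constants may depend on the model and the environment. A term $o(1)$ is always bounded by a deterministic quantity tending to zero.

\section{Discrete Choice Preliminaries}
We first recall the models and describe how fast their choice probabilities decay.

\subsection{Generalized Extreme Value Models}
Alternative $i$ has utility $z^{(i)}+\epsilon^{(i)}$, where the error vector $\epsilon$ has a density. The surplus function $E(z)=\E\max_i(z^{(i)}+\epsilon^{(i)})$ is convex. Its partial derivative $P^{(i)}(z)$ is the probability that $i$ has the largest utility, and depends only on the differences between the coordinates of $z$.

In a GEV model \citep{mcfadden} the errors have the distribution function $\exp(-G(e^{-y}))$. The generating function $G$ is homogeneous of degree $1/\mu$ and its mixed partial derivatives alternate in sign, those of second order being nonpositive. Each error is Gumbel distributed, and $E(z)=\mu\ln G(e^z)$ up to a constant. The parameter $\mu$ can be absorbed into the scale $\eta$, so we take $\mu=1$. Our standing assumption is the differential consistency of \citet{alt}.

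\begin{ass}\label{ass:gev}
The model is a GEV model with a twice continuously differentiable surplus function and positive choice probabilities. There is a constant $C$ with $\partial P^{(i)}/\partial z^{(i)}\le C\,P^{(i)}$ for all $i$.
\end{ass}

\begin{lem}\label{lem:gev}
Under Assumption \ref{ass:gev} the following holds.
\begin{itemize}
\item[(a)] $P^{(i)}$ is nondecreasing in $z^{(i)}$. Both $P^{(i)}e^{E}$ and $P^{(i)}$ are nonincreasing in the other coordinates.
\item[(b)] $P^{(i)}(z+h)\ge e^{-C\|h\|_\infty}P^{(i)}(z)$ for all $h\ge0$.
\item[(c)] There is $B\ge1$ with $B^{-1}e^{-C\gamma_i(z)}\le P^{(i)}(z)\le Be^{-\gamma_i(z)/2}$.
\end{itemize}
\end{lem}
\begin{proof}
Part (a) follows from the convexity and monotonicity of $E$, the identity $P^{(i)}e^E=e^{z^{(i)}}\partial_iG(e^z)$, and $\partial_{ij}G\le0$. By (a), translation invariance and Assumption \ref{ass:gev},
\[
P^{(i)}(z+h)\ge P^{(i)}(z-\|h\|_\infty e_i)\ge e^{-C\|h\|_\infty}P^{(i)}(z).
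\]
In the same way $P^{(i)}(z)\ge P^{(i)}(-\gamma_i(z)e_i)\ge e^{-C\gamma_i(z)}P^{(i)}(0)$. Finally, let $j$ maximize $z$. Alternative $i$ can be chosen only if $\epsilon^{(i)}\ge\gamma_i(z)/2$ or $\epsilon^{(j)}\le-\gamma_i(z)/2$, and the Gumbel tails give the upper bound.
\end{proof}

\subsection{Generalized Nested Logit Models and Their Decay Rates}
A generalized nested logit (GNL) model has finitely many nonempty nests $N_\ell$, $\ell\in L$, which cover the alternatives, shares $\sigma_{i\ell}>0$ for $i\in N_\ell$, and parameters $\mu_\ell\in(0,1]$. With $v_\ell=\mu_\ell\ln\sum_{i\in N_\ell}(\sigma_{i\ell}e^{z^{(i)}})^{1/\mu_\ell}$ we have $E=\ln\sum_\ell e^{v_\ell}$ and
\begin{equation}\label{eq:gnl}
P^{(i)}(z)=\sum_{\ell:\,i\in N_\ell}\exp\Big(v_\ell-E+\frac{z^{(i)}+\ln\sigma_{i\ell}-v_\ell}{\mu_\ell}\Big).
\end{equation}
Assumption \ref{ass:gev} holds with $C=1/\min_\ell\mu_\ell$ \citep[Theorem 3.2]{mm23}.

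\begin{exm}[Multinomial and nested logit]
In a nested logit (NL) model the nests are disjoint and all shares equal one. If also all $\mu_\ell=1$, we obtain the multinomial logit (MNL) model.
\end{exm}
\begin{exm}[Leave-one-out logit]
This model has $n$ nests $N_\ell=\{1,\dots,n\}\setminus\{\ell\}$, shares $1/(n-1)$, and a common parameter $\mu_\ell=\nu<1$.
\end{exm}

Define the decay rates
\[
\phi_{i\ell}(z)=\gamma_i(z)+\Big(\frac1{\mu_\ell}-1\Big)\Big(\max_{j\in N_\ell}z^{(j)}-z^{(i)}\Big),\qquad
\phi_i=\min_{\ell:\,i\in N_\ell}\phi_{i\ell}.
\]
The function $\phi_i$ is positively homogeneous and Lipschitz, and it is nondecreasing in the differences $z^{(j)}-z^{(i)}$. It is at least $\gamma_i$ and vanishes when $\gamma_i$ does. Since $v_\ell-\max_{j\in N_\ell}z^{(j)}$ and $E-\max_jz^{(j)}$ are bounded, \eqref{eq:gnl} gives, uniformly in $z$,
\begin{equation}\label{eq:rate}
\ln P^{(i)}(z)=-\phi_i(z)+O(1).
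\end{equation}

\section{GEV Bandit Algorithms with Nonnegative Rewards}\label{sec:law}
An environment consists of independent, identically distributed reward vectors $u_t\in[0,1]^n$ whose components have distinct positive means. We label the arms so that $\pi_1>\dots>\pi_n>0$, and write $\pi$ for the vector of means and $\Delta_i=\pi_1-\pi_i$ for the gaps. The expected regret is $R_T=\sum_{t=1}^T\E\Delta_{i_t}$. We study Algorithm 2 of \citet{mm23} with these rewards.

\begin{tcolorbox}
\begin{algo}[GEV algorithm with nonnegative rewards]{\ \\}\label{algo}
{\bfseries Input}: Surplus function $E$, scale $\eta>0$\\
{\bfseries Initialize}: $\hat U_0=0$\\
{\bfseries For $t=1,2,\dots$ do}:
\begin{itemize}
\item Draw $i_t$ from $x_t=\nabla E(\hat U_{t-1}/\eta)$
\item Collect $u_t^{(i_t)}\in[0,1]$
\item Set $\hat U_t=\hat U_{t-1}+\big(u_t^{(i_t)}/x_t^{(i_t)}\big)e_{i_t}$.
\end{itemize}
\end{algo}
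\end{tcolorbox}

Let $\F_t$ be generated by the first $t$ rounds, and put
\[
\Lambda=\ln\eta,\qquad s_t=\frac{t}{\eta\Lambda},\qquad Z_t=\frac{\hat U_t}\eta,\qquad Y_t^{(i)}=\eta P^{(i)}(Z_t).
\]
A draw of arm $i$ in round $t+1$ raises $Z^{(i)}$ by $u^{(i)}_{t+1}/Y_t^{(i)}$. The increment of $Z^{(i)}$ thus has conditional mean $\pi_i/\eta$ and conditional second moment at most $1/(\eta Y_t^{(i)})$. Fix $S,\beta>0$ and a stopping time $\theta$. By Doob's maximal inequality, with conditional probability $1-o(1)$ given $\F_\theta$,
\begin{equation}\label{eq:lln}
Z_t^{(i)}-Z_\theta^{(i)}=\pi_i\,\frac{t-\theta}\eta+o(1)\qquad\text{for }\theta\le t\le\theta+S\eta,
\end{equation}
as long as $Y^{(i)}$ stays above $\eta^\beta$. The next lemma deals with arms for which $Y^{(i)}$ is small.

\begin{lem}\label{lem:return}
\begin{itemize}
\item[(a)] Let $\eta\ge1$, $S\ge0$, and let $\tau$ be a stopping time. Given $\F_\tau$ and $\tau<\infty$, the probability that arm $i$ is drawn after $\tau$, but not before round $\tau+1+S\eta$, is at most $(2/\pi_n)Y_\tau^{(i)}e^{-\pi_nS/2}$.
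\item[(b)] For every $\eta>0$, almost surely one arm $I$ is drawn in all but finitely many rounds. For every $\eta_0$, the probability of drawing only arm $2$ is bounded away from zero on $0<\eta\le\eta_0$.
\end{itemize}
\end{lem}
\begin{proof}
Let $w_t=u_t^{(i_t)}$. Convexity gives $E(Z_t)\ge E(Z_{t-1})+w_t/\eta$. By Lemma \ref{lem:gev}(a), until arm $i$ is drawn again,
\[
P^{(i)}(Z_{\tau+m})\le P^{(i)}(Z_\tau)\,e^{-(w_{\tau+1}+\dots+w_{\tau+m})/\eta}.
\]
Moreover, $\E[e^{-w_t/\eta}\mid\F_{t-1}]\le1-a$ with $a=\pi_n(1-e^{-1/\eta})$. Hence the first draw of $i$ after $\tau$ falls in round $\tau+m+1$ with conditional probability at most $P^{(i)}(Z_\tau)(1-a)^m$. For $\eta\ge1$ we have $a\ge\pi_n/(2\eta)$, and summing over $m\ge S\eta$ proves (a).

For (b), start from any state and let $j$ maximize it. Every reward is at least $\pi_n/2$ with probability at least $\pi_n/2$. So with probability at least $(\pi_n/2B)^m$, arm $j$ is drawn $m$ times in a row with such rewards. By the first paragraph and Lemma \ref{lem:gev}(c), the probability that another arm is drawn afterwards is at most $nBe^{-m\pi_n/(4\eta)}/a$. One value of $m$ makes this less than $1/2$ for all $\eta\le\eta_0$. L\'evy's zero-one law gives the first claim. The second follows because arm $2$ maximizes $Z_0=0$.
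\end{proof}

From now on $\eta$ is large, $b=\Lambda^{2/3}$ and $\omega=\Lambda^{-1/9}$.

\begin{dfn}
Arm $i$ is \emph{dormant} at time $t$ if $Y_t^{(i)}<1/b$, and \emph{active} otherwise. A draw of a dormant arm is a \emph{revival}. Its \emph{size} is the resulting increment of $Z$.
\end{dfn}

By Lemma \ref{lem:gev}(a), a dormant arm stays dormant at least until it is drawn. Let $\tau_i$ be the first time at which $i$ is dormant. Let $A_t^{(i)}$ count the times in $\{0,\dots,t-1\}$ at which it is active, and let $W_t^{(i)}$ be the total size of its revivals up to round $t$.

\begin{lem}\label{lem:good}
There is an event $\G$ with $\P(\G^c)=O(\Lambda^{-4/3})$ on which the following holds.
\begin{itemize}
\item[(a)] There is at most one revival. Let $\zeta$ be its round, with $\zeta=\infty$ if there is none. If arm $i$ is revived, then $\zeta\le\tau_i+1+\eta\sqrt\Lambda$.
\item[(b)] $|Z_t^{(i)}-W_t^{(i)}-\pi_iA_t^{(i)}/\eta|\le\omega\Lambda(1+s_t)$ for all $i$ and $t$.
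\item[(c)] $Y_t^{(1)}\ge\sqrt\eta$ for all $t<\zeta$.
\end{itemize}
The event $\G_0=\G\cap\{\zeta=\infty\}$ has probability $1-o(1)$.
\end{lem}
\begin{proof}
Starting from any stopping time, apply Lemma \ref{lem:return}(a) to each arm at the first time at which it is dormant. A further revival thus has conditional probability at most $2n/(\pi_nb)$. So one revival has probability $O(\Lambda^{-2/3})$, and two have probability $O(\Lambda^{-4/3})$. The same lemma with $S=\sqrt\Lambda$ completes (a).

The process $M_t=Z_t^{(i)}-W_t^{(i)}-\pi_iA_t^{(i)}/\eta$ is a martingale. Before centering, its increments lie in $[0,b]$ and have conditional second moment at most $b/\eta$. Since $e^x\le1+x+x^2$ for $|x|\le1$, both processes
\[
\exp\Big(\pm\frac\omega bM_t-\frac{\omega^2t}{b\eta}\Big)
\]
are supermartingales. By Ville's inequality, (b) fails with probability at most $2n\exp(-\omega^2\Lambda/b)=2n\exp(-\Lambda^{1/9})$.

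Let $t<\zeta$ and $t\le\tau_1$. Then (b) and $2\omega\le\Delta_2$ give $\gamma_1(Z_t)\le2\omega\Lambda$, so $Y_t^{(1)}\ge\sqrt\eta$ by Lemma \ref{lem:gev}(c). Hence $\tau_1\ge\zeta$, and (c) follows.
\end{proof}

For the rest of this section the model is a GNL model. We call $c(\ell)=\min N_\ell$ the \emph{champion} of nest $\ell$. Near $\pi$, the function $\phi_{i\ell}$ equals the linear form
\[
\psi_{i\ell}(z)=z^{(1)}-z^{(c(\ell))}+\frac{z^{(c(\ell))}-z^{(i)}}{\mu_\ell}.
\]

\begin{ass}\label{ass:generic}
For each $i\ge2$, all nests containing $i$ that minimize $\psi_{i\ell}(\pi)$ give the same linear form. We denote it by $\psi_i$.
\end{ass}

This excludes only finitely many hyperplanes of mean vectors. For NL and leave-one-out models it excludes none. For $1\le k<i\le n$ we define $d_i$, $r_i$ and $J_{ik}$ by
\begin{equation}\label{eq:constants}
d_i=\psi_i(\pi),\qquad r_i=\psi_i(\pi-\pi_ie_i),\qquad
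\min_{j\le k}\phi_j\Big(\frac\pi{d_i}+J_{ik}e_i\Big)=1.
\end{equation}
The function $f_{ik}(\xi)=\min_{j\le k}\phi_j(\pi/d_i+\xi e_i)$ vanishes on $[0,\Delta_i/d_i]$ and has slope at least one afterwards. So $J_{ik}$ is well defined, positive and nondecreasing in $k$. These constants will have the following meaning. Arm $i$ becomes dormant after about $\eta\Lambda/d_i$ rounds. Its probability then decays at the rate $r_i/\eta$ per round. It needs a revival of size $J_{ik}\Lambda$ to eliminate the $k$ best arms.

Put $d_1=0$ and $1/d_1=\infty$. Let $Q_j$ consist of arm $1$ and the champions of the nests containing $j$, with $j$ itself removed. A champion $c$ has $\phi_c(\pi)=\Delta_c$, and therefore
\begin{equation}\label{eq:champ}
d_c=\Delta_c<\Delta_j\le d_j\qquad\text{for all }c\in Q_j.
\end{equation}
Define the path $\bar z^{(j)}(s)=\pi_j\min\{s,1/d_j\}$. If $s\le\min\{1/d_i,1/d_j\}$ and $\xi\ge0$, then
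\begin{equation}\label{eq:local}
\phi_j(\bar z(s)+\xi e_i)=\phi_j(s\pi+\xi e_i).
\end{equation}
Indeed, by \eqref{eq:champ} the two vectors agree on $Q_j\cup\{i,j\}$, and all maxima in the definition of $\phi_j$ are attained on this set.

\begin{lem}\label{lem:path}
Fix $\delta>0$ small and let $\eta$ be large. On $\G$, for $j\ge2$ and $t<\zeta$, arm $j$ is active if $s_t\le1/d_j-\delta$, and $Y_t^{(j)}\le\eta^{-\delta d_j/2}$ if $s_t\ge1/d_j+\delta$. Moreover, $Z_t/\Lambda=\bar z(s_t)+o(1)$ for $t<\zeta$, uniformly for bounded $s_t$.
\end{lem}
\begin{proof}
Before $\zeta$ we have $W_t=0$ and $A_t^{(j)}=\min\{t,\tau_j\}$. At $t=\tau_j<\zeta$, Lemma \ref{lem:good}(b) bounds each difference $(Z_t^{(k)}-Z_t^{(j)})/\Lambda$ by $(\pi_k-\pi_j)s_t+2\omega(1+s_t)$. Together with \eqref{eq:rate}, this gives
\[
1-o(1)\le\phi_j(Z_t/\Lambda)\le d_js_t+O(\omega)(1+s_t).
\]
Hence $s_t\ge1/d_j-o(1)$.

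By \eqref{eq:champ} we may assume $1/d_j+\delta<1/d_c$ for all $c\in Q_j$. Let $t$ be the first time with $s_t\ge1/d_j+\delta$, and suppose $t<\zeta$. All arms in $Q_j$ have been active so far, by the first step and Lemma \ref{lem:good}(c). Thus $Z_t^{(c)}/\Lambda=\pi_cs_t+o(1)$ for these arms, while $Z_t^{(j)}/\Lambda\le\pi_js_t+o(1)$. It follows that $\phi_j(Z_t/\Lambda)\ge1+\delta d_j-o(1)$. This gives the bound on $Y_t^{(j)}$, which persists until $\zeta$. The last claim now follows from Lemma \ref{lem:good}(b).
\end{proof}

We next compute the distribution of the size of a revival.

\begin{lem}\label{lem:jump}
For $i\ge2$ and $J>0$, the probability that arm $i$ has a revival of size at least $J\Lambda$ is $(1+o(1))\,\pi_i/(r_iJ\Lambda)$.
\end{lem}
\begin{proof}
At $z^*=\bar z(1/d_i)$, arm $1$ is the unique maximizer, and in every nest containing $i$ the champion is the unique maximizer. Moreover, $\psi_{i\ell}(z^*)=\psi_{i\ell}(\pi)/d_i\ge1$, with equality only if $\psi_{i\ell}=\psi_i$. For $c\in Q_i$ we have $\phi_c(z^*)=d_c/d_i<1$. By \eqref{eq:gnl} and \eqref{eq:rate} there are therefore a ball $V$ around $z^*$ and constants $a_i,\beta>0$ such that, uniformly for $z/\Lambda\in V$,
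\begin{equation}\label{eq:localform}
P^{(i)}(z)=(a_i+o(1))e^{-\psi_i(z)},\qquad \eta P^{(c)}(z)\ge\eta^\beta\quad(c\in Q_i).
\end{equation}
Only the coordinates in $Q_i\cup\{i\}$ enter $\psi_i$.

Put $y_t=J\Lambda Y_t^{(i)}$, and let $\theta$ be the first time with $y_\theta\le1$. On $\G_0$, Lemma \ref{lem:path} shows that $Z_{\theta-1}/\Lambda$ and $Z_\theta/\Lambda$ equal $z^*+o(1)$. Arm $i$ is not drawn in round $\theta$, because its probability decreases. By \eqref{eq:localform}, $\psi_i(Z)$ changes by $O(\eta^{-\beta})$ in this round, so $y_\theta=1-o(1)$. Hence there is an event $\mathcal A\in\F_\theta$ of probability $1-o(1)$ on which
\[
\theta<\infty,\qquad Z_\theta/\Lambda=z^*+o(1),\qquad y_\theta=1-o(1).
\]

Let $\mathcal E$ be the event that $i$ is drawn after $\theta$ and the first such draw has size at least $J\Lambda$. When there is at most one revival, $\mathcal E$ is the event in the statement. With $\bar F(y)=\P(u_1^{(i)}\ge y)$ we have, on $\{\theta<\infty\}$,
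\begin{equation}\label{eq:sum}
J\Lambda\,\P(\mathcal E\mid\F_\theta)=\E\Big[\frac1\eta\sum_{t\ge\theta}\mathbf 1\{i\notin\{i_{\theta+1},\dots,i_t\}\}\,y_t\bar F(y_t)\,\Big|\,\F_\theta\Big].
\end{equation}
By Lemma \ref{lem:return}(a) this is at most $2/\pi_n$, so the complement of $\mathcal A$ is negligible. For fixed $S$, the terms with $t\ge\theta+S\eta$ contribute at most $(2/\pi_n)e^{-\pi_nS/2}$. The remaining part of the normalized sum is always at most $S+1$.

On $\mathcal A$, the following hold during $[\theta,\theta+S\eta]$ with conditional probability $1-o(1)$:
\begin{itemize}
\item arm $i$ is not drawn, by Lemma \ref{lem:return}(a);
\item $Z_t/\Lambda$ stays in $V$, by Markov's inequality, since the coordinates of $Z$ are nondecreasing and their total expected increase is at most $nS$;
\item \eqref{eq:lln} holds for every arm in $Q_i$.
\end{itemize}
Then \eqref{eq:localform} gives $y_t=(1+o(1))e^{-r_i(t-\theta)/\eta}$ throughout this window. Since $\bar F$ is monotone, the corresponding part of \eqref{eq:sum} converges to $\int_0^Se^{-r_is}\bar F(e^{-r_is})\,ds$. As $S\to\infty$, this tends to $r_i^{-1}\int_0^1\bar F(y)\,dy=\pi_i/r_i$.
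\end{proof}

The size of the revival determines the final arm. Set $J_{i0}=-\infty$ and $J_{ii}=\infty$.

\begin{lem}\label{lem:outcome}
There is a constant $K\ge1$ such that the following holds on $\G$ for fixed $\delta\in(0,1)$ and large $\eta$. Without a revival, only arm $1$ is drawn after round $K\eta\Lambda$. If arm $i$ has a revival of size $\xi\Lambda$ and $J_{i,j-1}+\delta\le\xi\le J_{ij}-\delta$ for some $j\le i$, then only arm $j$ is drawn after round $K\eta\Lambda$.
\end{lem}
\begin{proof}
Let $2g$ be the minimum of $\pi_n$ and all differences $\pi_k-\pi_{k+1}$, and put $K=1/\Delta_2+3/g+1$. The first claim follows from Lemma \ref{lem:path}. In the second case, Lemmas \ref{lem:good} and \ref{lem:path} give $i\ge2$ and
\[
s_\zeta=1/d_i+o(1),\qquad Z_\zeta/\Lambda=\bar z(1/d_i)+\xi e_i+o(1).
\]
By the slope property of the functions $f_{ik}$,
\[
\phi_k(\pi/d_i+\xi e_i)\ge1+\delta\quad(k<j),\qquad \phi_j(\pi/d_i+\xi e_i)\le1-\delta.
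\]
For $j=i$ the last quantity is zero, because $i$ is then the maximizer.

Every arm $k<j$ is dormant at time $\zeta$. This follows from Lemma \ref{lem:path} if $d_k>d_i$, and from \eqref{eq:local} and \eqref{eq:rate} otherwise. These arms are never drawn again. If $j<i$, then $d_j/d_i=\phi_j(\pi/d_i)<1$. So \eqref{eq:local} applies to $j$ in all cases, and $\phi_j(Z_\zeta/\Lambda)\le1-\delta+o(1)$.

Suppose that $j$ is active at the times $\zeta,\dots,t-1$. Lemma \ref{lem:good}(b) gives, for all $k\ne j$ and uniformly in $t$,
\[
\frac{Z_t^{(k)}-Z_t^{(j)}}\Lambda\le\frac{Z_\zeta^{(k)}-Z_\zeta^{(j)}}\Lambda-g(s_t-s_\zeta)+o(1).
\]
Hence $\phi_j(Z_t/\Lambda)\le1-\delta+o(1)$, and by induction $j$ is active forever. The first term on the right is at most $\gamma_j(Z_\zeta/\Lambda)\le1$. Once $s_t\ge s_\zeta+3/g$, every other arm has $\gamma_k(Z_t/\Lambda)\ge2-o(1)$ and is dormant by \eqref{eq:rate}.
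\end{proof}

The lemmas combine to the main result of this section.

\begin{thm}\label{thm:law}
Let Algorithm \ref{algo} use a GNL model, and let Assumption \ref{ass:generic} hold. Then
\[
\lim_{\eta\to\infty}\ln\eta\cdot\P(I>k)=\kappa_k:=\sum_{i>k}\frac{\pi_i}{r_iJ_{ik}},\qquad k=1,\dots,n-1.
\]
If $\eta\to\infty$ and $\eta\ln^2\eta=o(T)$, then
\[
R_T=(\rho+o(1))\frac T{\ln\eta},\qquad \rho:=\sum_{k=1}^{n-1}(\pi_k-\pi_{k+1})\kappa_k.
\]
Moreover, $\inf_{\eta>0}R_T=\Theta(T/\ln T)$ as $T\to\infty$.
\end{thm}
\begin{proof}
By Lemma \ref{lem:jump}, the probability that some arm $i$ has a revival with $\xi$ within $\delta$ of one of $J_{i1},\dots,J_{i,i-1}$ is $(O(\delta)+o(1))/\Lambda$. On the rest of $\G$, Lemma \ref{lem:outcome} applies. There $I>k$ if and only if some arm $i>k$ has a revival of size at least $J_{ik}\Lambda$. These events are disjoint on $\G$, and $\P(\G^c)=o(1/\Lambda)$. Lemma \ref{lem:jump} and $\delta\to0$ give the limit. The argument also shows that only $I$ is drawn after round $K\eta\Lambda$, except with probability $o(1/\Lambda)$. Hence
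\[
R_T=T\,\E\Delta_I+o(T/\Lambda)+O(\eta\Lambda).
\]
This proves the second claim and, with $\eta=\sqrt T$, the upper bound in the third.

For the lower bound fix a large $\eta_0$. If $\eta\le\eta_0$, then $R_T=\Omega(T)$ by Lemma \ref{lem:return}(b). If $\eta>\eta_0$ and $K\eta\Lambda\le T/2$, then $R_T\ge\Delta_2\kappa_1T/(4\Lambda)$ with $\Lambda\le\ln T$. In the remaining case $\min\{\eta,T\}\ge T/(2K\ln T)$. For $t\le\eta$ we have $\E\|Z_t\|_\infty\le n$, so Lemma \ref{lem:gev}(b) and Jensen's inequality give $\E P^{(2)}(Z_t)\ge e^{-Cn}P^{(2)}(0)$. Thus, for all $\eta$,
\begin{equation}\label{eq:start}
R_T=\Omega(\min\{\eta,T\}),
\end{equation}
which settles this case.
\end{proof}

\begin{rem}
The constants depend on the reward distributions only through their means. They do not depend on the values of the positive shares $\sigma_{i\ell}$.
\end{rem}

\section{Comparison of Nest Structures for Stochastic Bandits}
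We begin by evaluating \eqref{eq:constants} for the examples of Section 2.

\begin{prop}\label{prop:examples}
In every environment the following holds.
\begin{itemize}
\item[(a)] For MNL, $\kappa_k=\sum_{i>k}\pi_i/(2\pi_1)$. This is \eqref{eq:exp3}.
\item[(b)] For every NL model, all $\kappa_k$ are at most their MNL values. If a nest without arm $1$ has at least two arms and $\mu_\ell<1$, then $\kappa_1$ and $\rho$ are strictly smaller.
\item[(c)] For the leave-one-out model,
\[
\kappa_1\le\frac{\pi_2}{2\pi_1}+(n-2)\nu,\qquad \rho\le\frac{\pi_2\Delta_2}{2\pi_1}+(n-2)\nu.
\]
\end{itemize}
\end{prop}
\begin{proof}
For MNL we have $\phi_j=\gamma_j$, so $d_i=\Delta_i$, $r_i=\pi_1$ and $J_{ik}=2$.

For NL, let $i\ge2$ lie in the nest $\ell$ with champion $c$. If $c=1$, then $d_i=\Delta_i/\mu_\ell$, $r_i=\pi_1/\mu_\ell$ and $J_{i1}=2\mu_\ell$. If $c=i$, then $d_i=\Delta_i$, $r_i=\pi_1$ and $J_{i1}=2$. In both cases $r_iJ_{i1}=2\pi_1$. Otherwise
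\[
d_i=\Delta_c+\frac{\pi_c-\pi_i}{\mu_\ell},\qquad r_i=d_i+\frac{\pi_i}{\mu_\ell},\qquad J_{i1}=1+\frac{\Delta_i}{d_i}.
\]
Since $\Delta_i\le d_i\le\Delta_i/\mu_\ell$, we obtain
\begin{equation}\label{eq:shield}
r_iJ_{i1}=d_i+\Delta_i+\frac{\pi_i}{\mu_\ell}\Big(1+\frac{\Delta_i}{d_i}\Big)\ge2\pi_1+\Big(\frac1{\mu_\ell}-1\Big)\pi_i.
\end{equation}
Together with $J_{ik}\ge J_{i1}$ this proves (b). It also shows that such an arm contributes at most $\mu_\ell$ to each $\kappa_k$.

In the leave-one-out model, the unique minimizing nest for every $i\ge2$ is the one without arm $1$. Its champion is arm $2$. Hence $d_2=\Delta_2$, $r_2=\pi_1$, and $r_i=\Delta_2+\pi_2/\nu$ for $i\ge3$. The nest without arm $i$ shows that $\phi_1=\gamma_1$ at $\pi/d_i+\xi e_i$, so $J_{i1}=1+\Delta_i/d_i$. Arm $2$ therefore contributes $\pi_2/(2\pi_1)$ to $\kappa_1$, and every further arm at most $\nu$. Finally, $\rho\le\sum_{i\ge2}\Delta_i\pi_i/(r_iJ_{i1})$.
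\end{proof}

A learner does not know how the arms are ranked. We therefore measure a model by the worst-case constant
\[
\kappa^*=\sup\ \limsup_{\eta\to\infty}\ \ln\eta\cdot\P(I\text{ is not the best arm}),
\]
where the supremum runs over all environments, with the means assigned to the alternatives in any order. The next result shows that the contribution of the runner-up cannot be removed, even outside the GNL family. In general the decay rates need not converge, so the proof averages over $\eta$.

\begin{prop}\label{prop:lower}
Every model satisfying Assumption \ref{ass:gev} has $\kappa^*\ge1/2$.
\end{prop}
\begin{proof}
Let $q_2(x)=\P(\epsilon^{(2)}-\epsilon^{(1)}>x)$ and $q_1(x)=\P(\epsilon^{(1)}-\epsilon^{(2)}>x)$. Then
\begin{equation}\label{eq:binary}
0\le q_2(z^{(1)}-z^{(2)})-P^{(2)}(z)\le\sum_{k\ge3}P^{(k)}(z),
\end{equation}
and likewise with $1$ and $2$ exchanged. For $h\ge0$, Lemma \ref{lem:gev} and the convexity of $E$ place $P^{(2)}(z+he_1)/P^{(2)}(z)$ between $e^{-Ch}$ and $e^{-hP^{(1)}(z)}$. Sending the other coordinates to $-\infty$ gives
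\[
e^{-Ch}\le q_j(x+h)/q_j(x)\le e^{-h/2}\qquad\text{whenever }q_j(x)\le1/2.
\]
So for $\lambda\ge1$ the equation $q_j(X_j(\lambda))=e^{-\lambda}$ defines a Lipschitz function $X_j$ with slope in $[1/C,2]$. Put $H=X_1+X_2$, which is of order $\lambda$. Fix $S>0$, let $\lambda\to\infty$, and choose
\[
\eta=\frac{\pi_2e^\lambda}{H(\lambda+S)},\qquad\text{so that}\qquad\Lambda=\lambda-\ln\lambda+O(1).
\]

Take deterministic rewards $\pi_1>\dots>\pi_n$, with $\Delta_3\ge6C\Delta_2$ if $n\ge3$. Let $D_t=Z_t^{(1)}-Z_t^{(2)}$, and let $\theta$ be the first time with $D_\theta\ge X_2(\lambda)$. On $\G_0$, Lemma \ref{lem:good} shows that $\theta<\infty$ and $D_\theta\le X_2(\lambda)+\eta^{-1/2}$. At $t=\min\{\theta,\tau_2\}$, Lemmas \ref{lem:gev}(c) and \ref{lem:good}(b) give
\[
1/C-o(1)\le\gamma_2(Z_t)/\Lambda\le\Delta_2s_t+2\omega(1+s_t).
\]
Hence $s_\theta\ge1/(C\Delta_2)-o(1)$. Lemma \ref{lem:good}(b) now gives $\gamma_k(Z_\theta)\ge5\Lambda$ for $k\ge3$, so $\sum_{k\ge3}P^{(k)}(Z_\theta)\le\eta^{-2}$. This bound and the bound on $D_\theta$ define an event in $\F_\theta$ of probability $1-o(1)$. We condition on $\F_\theta$ within this event.

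As long as only arm $1$ is drawn, $D_t$ grows by $(1+o(1))\pi_1/\eta$ per round. It crosses the interval $[X_2(\lambda),X_2(\lambda+S)]$ in $O(\eta)$ rounds. By \eqref{eq:binary}, arm $2$ meanwhile has probability $(1+o(1))q_2(D_t)=O(1/(\eta\lambda))$ per round. So arm $2$ interrupts this crossing with probability
\[
(1+o(1))\frac\eta{\pi_1}\int_{X_2(\lambda)}^{X_2(\lambda+S)}q_2(x)\,dx
=(1+o(1))\frac{\pi_2}{\pi_1}\int_0^S\frac{e^{-v}X_2'(\lambda+v)}{H(\lambda+S)}\,dv.
\]
Such a draw lowers $D$ by at least $\pi_2e^\lambda/\eta=H(\lambda+S)$. Afterwards $-D\ge X_1(\lambda+S)$, so $Y^{(1)}\le\eta e^{-\lambda}=o(1)$. By Lemma \ref{lem:return}(a), arm $1$ is then never drawn again with probability $1-o(1)$.

Repeat the argument, with the same $\eta$, after exchanging the rewards of alternatives $1$ and $2$. The two failure probabilities add up to at least $(1-o(1))(\pi_2/\pi_1)\,\Gamma(\lambda)$, where
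\[
\Gamma(\lambda)=\int_0^Se^{-v}\,\frac{H'(\lambda+v)}{H(\lambda+v)}\,dv.
\]
For a large fixed $\lambda_0$ and $M\to\infty$,
\[
\int_{\lambda_0}^M\Gamma(\lambda)\,d\lambda=\int_0^Se^{-v}\ln\frac{H(M+v)}{H(\lambda_0+v)}\,dv=(1-e^{-S})\ln M+O(1).
\]
Hence $\limsup\lambda\Gamma(\lambda)\ge1-e^{-S}$, and $\kappa^*\ge(1-e^{-S})\pi_2/(2\pi_1)$. Let $S\to\infty$ and $\pi_2\to\pi_1$.
\end{proof}

We can now answer the design question.

\begin{thm}\label{thm:design}
For $n\ge2$ arms the following holds.
\begin{itemize}
\item[(a)] MNL has $\kappa^*=(n-1)/2$.
\item[(b)] The infimum of $\kappa^*$ over NL models is $\lceil2\sqrt n\rceil/2-1$.
\item[(c)] The infimum of $\kappa^*$ over GNL models, and over all models satisfying Assumption \ref{ass:gev}, is $1/2$. The leave-one-out models approach it as $\nu\to0$.
\end{itemize}
\end{thm}
\begin{proof}
Parts (a) and (c) follow from Propositions \ref{prop:examples} and \ref{prop:lower}. In an NL model, the other arms in the nest of arm $1$ and the champions of the other nests each contribute $\pi_i/(2\pi_1)<1/2$ to $\kappa_1$. By \eqref{eq:shield}, every remaining arm contributes at most $\max_\ell\mu_\ell$. For a lower bound, place the best arm in a largest nest and let all means approach each other. This yields
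\[
0\le\kappa^*-\tfrac12\Big(|L|+\max_\ell|N_\ell|-2\Big)\le n\max_\ell\mu_\ell.
\]
Since $|L|\cdot\max_\ell|N_\ell|\ge n$, the sum $|L|+\max_\ell|N_\ell|$ is at least $m=\lceil2\sqrt n\rceil$. This value is attained because $\lfloor m/2\rfloor\lceil m/2\rceil\ge n$. Letting all $\mu_\ell\to0$ proves (b).
\end{proof}

The constant acts as an exponent, since failure probability $\delta$ requires $\ln\eta\sim\kappa_1/\delta$ as $\delta\to0$. For nearly equal means and small $\nu$, Exp3 thus needs a scale of about $\eta^{n-1}$ to match the leave-one-out model at scale $\eta$. The advantage in regret also survives the best tuning of Exp3 to the environment and the horizon.

\begin{cor}\label{cor:tuned}
If $\pi_2+\dots+\pi_k\le2\pi_1\ln n$, then Exp3 satisfies
\[
\inf_{\eta>0}R_T\ge\Big(\sum_{i=2}^k\frac{\pi_i\Delta_i}{2\pi_1}-o(1)\Big)\frac T{\ln T},\qquad T\to\infty.
\]
In every environment with $n\ge3$, the leave-one-out model with sufficiently small $\nu$ and $\eta=T/\ln^3T$ has a strictly smaller leading constant than optimally tuned Exp3.
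\end{cor}
\begin{proof}
Consider scales with $R_T=O(T/\ln T)$. Lemma \ref{lem:return}(b) and \eqref{eq:start} give $\eta\to\infty$ and $\eta=O(T/\ln T)$. By \eqref{eq:lln}, the expected regret of the first $S\eta$ rounds, divided by $\eta$, converges to
\[
\int_0^S\big(\pi_1-\la\pi,\nabla E(s\pi)\ra\big)\,ds=S\pi_1-E(S\pi)+E(0).
\]
This tends to $\ln n$ as $S\to\infty$. On $\G$, a revival of arm $i$ of size at least $(2+\delta)\Lambda$ occurs in round $(1+o(1))\eta\Lambda/\Delta_i$ and makes all other arms dormant at once. Lemma \ref{lem:jump} and $\delta\to0$ therefore give
\[
R_T\ge(\ln n-o(1))\,\eta+\sum_{i=2}^k\frac{\pi_i-o(1)}{2\pi_1\Lambda}\big(\Delta_iT-(1+o(1))\eta\Lambda\big).
\]
By assumption the terms proportional to $\eta$ add up to at least $-o(\eta)$, and $\Lambda\le\ln T$. This proves the bound. For $n\ge3$ the value $k=3$ is always admissible, and Proposition \ref{prop:examples}(c) gives the last claim.
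\end{proof}

Table \ref{tab} evaluates \eqref{eq:constants} on Environment 1 of \citet{mm23}. After relabeling, $\pi=(0.87,0.8,0.2,0.15)^T$. Their NL model has the nests $\{1,3\}$ and $\{2,4\}$ with parameters $0.05$ and $0.1$. Corollary \ref{cor:tuned} applies with $k=4$, so no tuning of Exp3 improves its constant $0.171$. Their nests reduce it by a factor of almost three.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Model&$\kappa_1$&$\kappa_2$&$\kappa_3$&$\rho$\\ \hline
MNL&$0.661$&$0.201$&$0.086$&$0.171$\\
NL&$0.591$&$0.028$&$0.017$&$0.059$\\
Leave-one-out, $\nu=0.05$&$0.480$&$0.021$&$0.009$&$0.046$\\ \hline
\end{tabular}
\caption{Limiting constants of Theorem \ref{thm:law}, computed from the formulas.}\label{tab}
\end{table}

These are limits for Algorithm \ref{algo} as stated, and we do not claim that they explain the simulations of \citet{mm23}. For $T=10000$, the total MNL rewards reported there are about $7962$ for $\mu=0.25$ and $6108$ for $\mu=1$. They are close to the values $7959$ and $6112$ of $T\la\pi,\nabla E(\pi)\ra$ for these two models. This suggests that those simulations evaluate the choice probabilities at estimated mean rewards instead of cumulative rewards.

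\end{document}
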